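# Is a projection oracle enough for structured principal component analysis? Quadratic and cubic sample barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the spiked Wishart model when the principal component lies in a union of subspaces, each spanned by at most $k$ vectors of an unknown orthonormal basis, and the union is accessed through an exact projection oracle. Vanilla sparse PCA needs about $k$ samples statistically and about $k^2$ in polynomial time. We show that in the oracle model, in polynomially large dimension, both thresholds grow by a factor of $k$. With subexponentially many oracle calls and unlimited computation, order $k^2$ samples are necessary and sufficient, and the lower bound is unconditional. In polynomial time, order $k^3$ samples suffice to attain the error rate of exhaustive search, while $k^{3-\varepsilon}$ samples do not suffice for constant correlation under the hypergraph planted clique conjecture. We also treat two neighboring classes. If all the subspaces have equal dimension, the oracle reveals a sparsifying basis and the vanilla thresholds return. If there is no common basis, the sample size must be proportional to the ambient dimension.

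## 1 Introduction

Sparse principal component analysis is a standard example of a statistical-computational gap. At constant signal strength, a $k$-sparse principal component in dimension $d$ can be estimated from order $k\log d$ samples. Under the planted clique conjecture, efficient algorithms need roughly $k^2$.

Wang, Lou and Pananjady (2023) asked how much of this picture survives under other forms of structure. In their model the signal belongs to a union of subspaces, all spanned by elements of one orthonormal basis. The basis is unknown, and the algorithm can project onto the union. They showed that a projected power method converges locally for every such union, and gave evidence of a $k^2$ barrier for path and tree sparsity. Their initialization, however, requires sparsity in the standard basis. This leaves open the basic question about the general model:

*How many samples does structured PCA require when the structure is available through a projection oracle?*

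The table gives the answer for fixed signal strength, with $d$ a sufficiently large power of $k$. Logarithmic factors are omitted. Starred entries have conditional lower bounds, which hold up to a factor $k^{\varepsilon}$.

| Subspaces | Explicit list, unlimited time | Polynomially many oracle calls | Oracle, polynomial time |
|---|---|---|---|
| Common basis, all of dimension $k$ | $k$ | $k$ | $k^2$ (\*) |
| **Common basis, dimensions at most $k$** | $k$ | $\mathbf{k^2}$ | $\mathbf{k^3}$ (\*) |
| No common basis, polynomially many, dimensions at most $k$ | $k$ | $d$ | $d$ |

The middle row is the general model of Wang, Lou and Pananjady. Their two examples belong to the first row.

### 1.1 Contributions and organization

Section 2 defines the model and a family of hard instances. Section 3 contains the main results. Theorem 1 shows unconditionally that order $k^2$ samples are needed, even with exponentially many oracle calls. Theorem 2 gives an estimator that needs neither the basis nor an initial vector. It uses order $k^3$ samples in polynomial time, or order $k^2$ with unlimited computation. Theorem 3, our main result, shows that the exponent three is optimal under the hypergraph planted clique conjecture.

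The difficulty in Theorem 3 is that a reduction must answer oracle queries, although the oracle depends on the secret the reduction is trying to detect. We overcome this by proving that efficient algorithms cannot find even the very weak correlations that would make the oracle informative.

Section 4 establishes the first and third rows of the table. Proofs are in the appendix.

### 1.2 Related work

**Projection methods for structured PCA.** Projected power iterations have been analyzed for sparse vectors (Yuan and Zhang, 2013), convex cones (Deshpande, Montanari and Richard, 2014; Yi and Neykov, 2020), generative models (Liu et al., 2022), and unions of linear structures (Wang, Lou and Pananjady, 2023). These analyses start from a vector correlated with the signal. For unions of subspaces, our results determine what it costs to find one using the oracle.

**Statistical and computational limits.** Minimax rates for sparse PCA appear in Vu and Lei (2012). Diagonal thresholding (Johnstone and Lu, 2009) succeeds with order $k^2\log d$ samples, and our selection step is a block version of it. Planted clique lower bounds were proved by Berthet and Rigollet (2013), Gao, Ma and Zhou (2017), and Brennan and Bresler (2019). Wang, Lou and Pananjady (2023) extended them to path sparsity, using a conjecture of Brennan and Bresler (2020). These results concern a known basis and stop at $k^2$. The oracle model of Wang, Gu and Liu (2015) restricts access to the samples, whereas ours restricts access to the structure.

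**Sources of our techniques.** Hiding a special solution behind decoys is a standard method for query lower bounds; see, for example, Feige, Mirrokni and Vondrák (2011). Our posterior bound adapts the decomposition of Bauerschmidt and Bodineau (2019). Converting bits to Gaussians and applying random rotations follow Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Our amplification step builds on ideas of Hirahara and Shimizu (2024) and, most closely, Nagda and Raghavendra (2025). The latter combine a noise operator with anticoncentration to compare efficient planted clique tests with low-degree ones. We apply this idea to tensor powers of oracle queries, and control the low-degree part by interpolating from statistically impossible instances.

## 2 Problem setting, background, and examples

We observe a matrix $X\in\mathbb R^{n\times d}$ whose rows are independent draws from $\mathcal N(0,\Sigma)$, where $\Sigma=I+\lambda v_*v_*^\top$. The signal strength $\lambda>0$ is fixed, and $v_*$ is a unit vector in a set $\mathcal M$.

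**Definition 1** (Union of linear structures; Wang, Lou and Pananjady, 2023). The class $\mathfrak M(d,k)$ consists of the sets $\mathcal M=L_1\cup\dots\cup L_M$ for which there is an orthonormal basis $\mathcal B$ of $\mathbb R^d$ such that each $L_m$ is spanned by at most $k$ elements of $\mathcal B$. We call a subspace *aligned* if it is spanned by elements of $\mathcal B$.

The exact projection onto $\mathcal M$ is $\Pi(y)=P_{L_m}y$, where $m$ is the smallest index maximizing $\|P_{L_m}y\|$.

**Definition 2** (Oracle estimator). An oracle estimator is a randomized algorithm that receives $X$, $k$ and $\lambda$, evaluates $\Pi$ at adaptively chosen points, and returns a unit vector $\hat v$.

**Remark 1.** The projected power method and the initialization of Wang, Lou and Pananjady use $\mathcal M$ only through $\Pi$. Definition 2 formalizes this access, and our lower bounds concern it. By contrast, exhaustive search over an explicit list $L_1,\dots,L_M$ has error of order $\sqrt{(k+\log M)/n}$, by their Theorem 1(a) and a union bound.

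### 2.1 Examples

**Example 1: Vanilla, tree and path sparsity.** Here the subspaces correspond to all $k$-subsets of $\mathcal B$, to rooted subtrees with $k$ nodes, or to paths through a layered graph. Within each family, all subspaces have the same dimension.

**Example 2: Transversal instances.** Divide the first $Nk$ coordinates into blocks of size $k$, spanning subspaces $E_1,\dots,E_N$. Choose a set $J\subseteq[N]$ of $g\le k$ *active* blocks, and a unit vector $u_j\in E_j$ for each $j\in J$. Set

$$
L_*=\operatorname{span}\{u_j:j\in J\},\qquad \mathcal M=E_1\cup\dots\cup E_N\cup L_*,\qquad v_*=\frac1{\sqrt g}\sum_{j\in J}u_j .
$$

Completing each $u_j$ to a basis of $E_j$ shows that $\mathcal M\in\mathfrak M(d,k)$. The projection takes $O(d)$ time, and exhaustive search needs only $O(k+\log d)$ samples.

Let $\Pi_0$ be the projection onto $E_1\cup\dots\cup E_N$. It carries no information about $J$ or the $u_j$. For $y\in\mathbb R^d$, write $y_j=P_{E_j}y$ and $\bar y_j=y_j/\|y_j\|$, with $\bar y_j=0$ when $y_j=0$. Define the *score*

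$$
\sigma(y)=\sum_{j\in J}\langle \bar y_j,u_j\rangle^2 .
$$

Then

$$
\sigma(y)<1\ \Longrightarrow\ \Pi(y)=\Pi_0(y),\qquad\text{and}\qquad \langle y,v_*\rangle^2\le \frac{\sigma(y)}{g}\|y\|^2. \tag{1}
$$

The first claim holds because $\|P_{L_*}y\|^2\le\sigma(y)\max_j\|y_j\|^2$. The second is the Cauchy–Schwarz inequality.

### 2.2 Notation

We write $P_F$ for the orthogonal projector onto $F$, and $A_F=P_FAP_F$ for a matrix $A$. The largest eigenvalue is $\lambda_1(A)$. Matrices carry the operator norm, while vectors and tensors carry the Euclidean norm. Positive constants $c,C$ may depend on $\lambda$ and may change between lines. Running times refer to real arithmetic with Gaussian sampling and standard linear algebra.

## 3 General results

### 3.1 Fundamental limits of oracle estimation

Our first result places no restriction on computation.

**Theorem 1.** *There is $c>0$ such that the following holds whenever $1/c\le k\le d$ and $n\le c\min\{k^2,d\}$. For every oracle estimator making at most $e^{ck}$ calls, there are $\mathcal M\in\mathfrak M(d,k)$ with $M\le k$ and a unit vector $v_*\in\mathcal M$ for which*

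$$
\Pr\{|\langle\hat v,v_*\rangle|\ge 1/2\}\le e^{-ck}.
$$

The proof, in Appendix A.2, uses a transversal instance whose blocks have total dimension of order $\min\{k^2,d\}$. With so few samples, the posterior remains too diffuse for any query to reach score one. Exhaustive search solves the same instances with $O(k)$ samples.

### 3.2 An end-to-end estimation method

Near a generic point, $\Pi$ is a linear projector, so finite differences reveal a whole subspace. Given an aligned subspace $S$ and $y\in S$, the routine $\mathsf{Probe}(y,S)$ proceeds as follows.

- Draw a standard Gaussian vector $z$ in $S$, and set $y'=y+d^{-3}z$ and $\xi=2^{-11d}$.
- Return the span of the vectors $\Pi(y'+\xi e)-\Pi(y')$, where $e$ ranges over any orthonormal basis of $S$.

Repeated probing need not recover $\mathcal B$. It does produce orthogonal blocks of dimension at most $k$ such that $v_*$ lies in the sum of at most $k$ of them.

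**Algorithm 1** (Block discovery and selection).

1. Set $S=\mathbb R^d$. While $E=\mathsf{Probe}(0,S)$ is nonzero, and for at most $d$ rounds, record $E$ as a block and replace $S$ by $S\cap E^\perp$.
2. Form sample covariance matrices $\hat\Sigma$ and $\hat\Sigma'$ from the two halves of the data.
3. Let $U$ be the sum of the $k$ blocks $E$ with the largest values of $\lambda_1(\hat\Sigma_E)$. Use all blocks if there are fewer than $k$. If $n\ge Cd$, take $U=\mathbb R^d$ instead.
4. Let $v_0$ be a leading unit eigenvector of $\hat\Sigma_U$.
5. Return $\Pi((\hat\Sigma'-I)v_0)$, normalized to unit length.

The *exhaustive variant* selects in step 3 the $k$ blocks whose sum $U$ maximizes $\lambda_1(\hat\Sigma_U)$. Both versions make $O(d^2)$ oracle calls.

**Theorem 2.** *Let $\mathcal M\in\mathfrak M(d,k)$. With probability at least $1-C(e^{-k}+1/d)$,*

$$
\min_{\pm}\|\hat v\pm v_*\|\le C\sqrt{\frac{k+\log M}{n}} \tag{2}
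$$

*in each of the following cases.*

*(a) The estimator is Algorithm 1, which runs in polynomial time, and $n\ge C\min\{k^2(k+\log d),\,d\}$.*

*(b) The estimator is the exhaustive variant, and $n\ge C\min\{k(k+\log d),\,d\}$.*

The proof is in Appendix A.3. For $d\le e^{ck}$, Theorems 1 and 2(b) match up to constants. Part (a) costs another factor of $k$. A typical active block has excess variance of order $1/k$ in an unknown direction among $k$ dimensions, and detecting this takes order $k^3$ samples.

### 3.3 Average-case hardness

We use the hypergraph planted clique conjecture (Zhang and Xia, 2018; Luo and Zhang, 2022). Only the following weak form is needed.

**Conjecture 1.** Fix an integer $s\ge3$ and $\eta\in(0,1/2)$. Under $H_0$, each $s$-subset of $V$ vertices is a hyperedge independently with probability $1/2$. Under $H_1$, all hyperedges within a uniformly random set of $\lceil V^{1/2-\eta}\rceil$ vertices are then added. No randomized polynomial-time test has both error probabilities tending to zero as $V\to\infty$.

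**Theorem 3.** *Assume Conjecture 1. Fix $\lambda>0$ and $\varepsilon\in(0,1)$, and set*

$$
d=k^{60\lceil1/\varepsilon\rceil+1},\qquad n=\lfloor k^{3-\varepsilon}\rfloor .
$$

*No polynomial-time oracle estimator satisfies*

$$
\Pr\{\langle\hat v,v_*\rangle^2\ge k^{-1/2}\}\ge 1/2
$$

*for all large $k$, all $\mathcal M\in\mathfrak M(d,k)$ with $M\le d$, and all unit vectors $v_*\in\mathcal M$.*

In particular, under the conjecture, no efficient oracle procedure can initialize the projected power method on the whole class from $k^{3-\varepsilon}$ samples.

The proof is in Appendix A.5; here is the idea. A hypergraph can be converted into data from a transversal instance with $g$ slightly smaller than $k$. By (1), a successful estimator run with $\Pi_0$ must produce a vector of score at least one. The reduction cannot check this directly. Such a vector is only guaranteed to give a direction with excess variance $\lambda/g^2$, which would take order $g^4\gg n$ samples to verify.

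Instead, we keep one block, retain each other block with probability $\theta$, and replace the rest by noise. We then average a tensor power of the estimator's queries. For pure noise, this average is extremely close to a low-degree polynomial in $\theta$. For planted data it cannot be. When only a few active blocks survive, correlation with the signal is statistically impossible. When $g$ survive, the estimator succeeds. The jump is too steep for a low-degree polynomial, and the reduction can measure the interpolation error without knowing the signal.

## 4 End-to-end analysis for specific classes

### 4.1 Equal dimensions, including tree and path sparsity

In a transversal instance, $L_*$ is hidden by subspaces of larger dimension. This feature is necessary.

**Theorem 4.** *Suppose $\mathcal M\in\mathfrak M(d,k)$ and every $L_m$ has dimension exactly $k$. There is a polynomial-time oracle algorithm, using no samples, that with probability at least $1-Ce^{-cd}$ returns an orthonormal basis in which every $L_m$ is a coordinate subspace.*

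**Corollary 1.** *For such unions, the guarantee of Theorem 2 is attained in polynomial time when $n\ge Ck^2\log d$. It is attained with polynomially many oracle calls when $n\ge Ck\log d$.*

Both statements are proved in Appendix A.4. They supply an initialization for tree-sparse and path-sparse PCA in an unknown basis. The class contains vanilla sparse PCA, so the lower bounds cited in Section 1.2 apply to it.

**Remark 2.** Nearly equal dimensions do not suffice. Fix an integer $t$, append $tk$ coordinates to a transversal instance, and add their span to every subspace. All dimensions now lie between $tk$ and $(t+1)k$. The new data and oracle can be simulated from the old ones, so both barriers persist.

### 4.2 Subspaces without a common basis

**Proposition 1.** *If $\mathcal M$ may be any union of at most $d/k+1$ subspaces of dimension at most $k$, then the probability bound of Theorem 1 holds, for some such $\mathcal M$ and $v_*$, whenever $n\le cd$.*

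The proof is in Appendix A.2. Ordinary PCA succeeds with $O(d)$ samples. Without a common basis, therefore, the oracle improves the worst-case sample size for constant correlation by at most a constant factor.

## 5 Discussion

For unions of linear structures accessed by projection, the thresholds $k$ and $k^2$ of sparse PCA become $k^2$ and $k^3$. The oracle locates blocks of dimension $k$, but may conceal the relevant direction inside each one.

Several questions remain. Theorem 3 uses hypergraphs whose uniformity grows with $1/\varepsilon$, and we do not know a reduction from ordinary planted clique. It also takes $d$ to be a large power of $k$, whereas we expect the polynomial-time threshold to be $\min\{k^3,d\}$ for all polynomial $d$. Finally, our algorithms rely on exact projections, and the effect of approximate projections is open.

## A Appendix

### A.1 Preliminaries

We use a standard covariance bound (Vershynin, 2018, Exercise 4.7.3). Let $\hat\Sigma$ be the sample covariance of $n$ draws from $\mathcal N(0,\Sigma)$, where $\|\Sigma\|\le1+\lambda$, and let $W=\hat\Sigma-\Sigma$. For a fixed subspace $F$ and $t\ge0$ with $\dim F+t\le n$,

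$$
\Pr\Big\{\|W_F\|> C\sqrt{(\dim F+t)/n}\Big\}\le 2e^{-t}. \tag{3}
$$

Next, let $u=(u_1,\dots,u_m)\in\mathbb R^{mk}$ have the uniform law $\nu_0$ on $(\mathbb S^{k-1})^m$, with $k\ge2$. Given $u$, let the rows of $X_0$ be independent draws from $\mathcal N(0,I+\gamma uu^\top)$. Since $\|u\|^2=m$ is constant, the posterior is

$$
\nu(du)\propto e^{u^\top Bu/2}\,\nu_0(du),\qquad B=\frac{\gamma}{1+\gamma m}X_0^\top X_0+tI, \tag{4}
$$

for any choice of $t\in\mathbb R$.

**Lemma 1.** *If $0\preceq B\preceq(1-\kappa)kI$ with $\kappa\in(0,1)$, then for every $a\in\mathbb R^{mk}$,*

$$
\mathbb E_\nu\, e^{\langle a,u\rangle}\le \exp\Big(\frac{\|a\|^2}{2\kappa k}\Big).
$$

**Proof.** The product formula for Bessel functions (Watson, 1944, §15.41) gives, for a single uniform unit vector,

$$
\mathbb E\, e^{\langle a_1,u_1\rangle}=\prod_{i\ge1}\big(1+\|a_1\|^2/z_i^2\big),
$$

where the $z_i$ are the positive zeros of the Bessel function of order $k/2-1$. Comparing quadratic terms gives $\sum_i z_i^{-2}=1/(2k)$. The Hessian of the logarithm of the $i$-th factor is at most $2I/z_i^2$. Hence $\Lambda(a)=\log\mathbb E_{\nu_0}e^{\langle a,u\rangle}$ satisfies $0\preceq\nabla^2\Lambda\preceq I/k$.

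Let $\nu_a$ be $\nu$ tilted by $e^{\langle a,u\rangle}$. For a standard Gaussian $x$ we have $e^{u^\top Bu/2}=\mathbb E_xe^{\langle B^{1/2}x,u\rangle}$. So $\nu_a$ is a mixture of the tilts of $\nu_0$ by $a+B^{1/2}x$, with mixing density proportional to

$$
\exp\big(-\|x\|^2/2+\Lambda(a+B^{1/2}x)\big).
$$

This density is $\kappa$-strongly log-concave, so it satisfies the Poincaré inequality with constant $1/\kappa$.

Fix a unit vector $e$. Given $x$, the variance of $\langle e,u\rangle$ is at most $1/k$. Its conditional mean $\langle e,\nabla\Lambda(a+B^{1/2}x)\rangle$ is $(\|B\|^{1/2}/k)$-Lipschitz in $x$. Therefore

$$
\operatorname{Var}_{\nu_a}\langle e,u\rangle\le\frac1k+\frac{\|B\|}{\kappa k^2}\le\frac1{\kappa k}.
$$

This bounds the Hessian of $\log\mathbb E_\nu e^{\langle a,u\rangle}$ at every $a$. The gradient vanishes at zero because $\nu$ is symmetric. Integrating twice proves the lemma. ∎

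### A.2 Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** Put $\kappa=1/(2+2\lambda)$ and $g=\min\{\lfloor\kappa k/4\rfloor,\lfloor d/k\rfloor\}$. For large $k$ we have $gk\ge\kappa\min\{k^2,d\}/8$. Take the transversal instance with $N=g$, $J=[g]$, and independent uniform $u_j$. It suffices to bound the success probability averaged over this prior, assuming $n\le c_0gk$ for a small constant $c_0$.

Only the first $gk$ columns of $X$ depend on $u$. They form a matrix $X_0=\sqrt\lambda\,\zeta v_*^\top+G$, where $\zeta$ and $G$ are standard Gaussian. With probability at least $1-2e^{-c_0gk/2}$,

$$
\|\zeta\|\le2\sqrt{c_0gk},\qquad \|G\|\le(1+2\sqrt{c_0})\sqrt{gk}.
$$

Use (4) with $m=g$, $\gamma=\lambda/g$ and $t=0$. Since $\lambda/(1+\lambda)=1-2\kappa$, these bounds imply

$$
\|B\|\le(1-2\kappa)\big(1+2\sqrt{c_0}+2\sqrt{\lambda c_0}\big)^2k\le(1-\kappa)k
$$

when $c_0$ is small.

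Condition on any $X$ with $\|B\|\le(1-\kappa)k$, and on the estimator's random coins. Run the estimator with $\Pi_0$ in place of $\Pi$, stopping it after $e^{ck}$ calls. Its queries and output are now fixed vectors.

For one query $y$, set $\omega=(\langle\bar y_j,u_j\rangle)_{j\le g}$. The $\bar y_j$ are orthogonal and have norm at most one, so Lemma 1 gives $\mathbb Ee^{\langle a,\omega\rangle}\le e^{\|a\|^2/(2\kappa k)}$. Averaging over $a\sim\mathcal N(0,\tfrac{\kappa k}2I_g)$ yields $\mathbb Ee^{\kappa k\|\omega\|^2/4}\le2^{g/2}$. Thus

$$
\Pr\{\sigma(y)\ge1\}\le2^{g/2}e^{-\kappa k/4}\le e^{-\kappa k/8}.
$$

Since $v_*=u/\sqrt g$, Lemma 1 also gives $\Pr\{|\langle\hat v,v_*\rangle|\ge1/2\}\le2e^{-\kappa kg/8}$ for the output of this run.

If every query has score below one, then by (1) the run coincides with the true run. The success probability is therefore at most

$$
2e^{-c_0k/2}+(e^{ck}+2)e^{-\kappa k/8}.
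$$

This is at most $e^{-ck}$ for sufficiently small $c$ and $k\ge1/c$. ∎

**Proof of Proposition 1.** Use the same prior with $g=\lfloor d/k\rfloor$, and take $\mathcal M=E_1\cup\dots\cup E_g\cup\operatorname{span}(v_*)$. The bound on $B$ holds as before for $n\le c_0gk$, and $gk\ge d/2$.

For a query $y$, let $y'=\sum_{j\le g}y_j$. The two oracles can disagree only if $y'\ne0$ and

$$
\langle y',u\rangle^2/g\ge\max_j\|y_j\|^2\ge\|y'\|^2/g .
$$

By Lemma 1 this has posterior probability at most $2e^{-\kappa k/2}$. The rest of the proof is unchanged. ∎

### A.3 Proof of Theorem 2

**Lemma 2.** *Let $S$ be aligned, and let $y\in S$ satisfy $\|y\|^2\le d$. With probability at least $1-Ce^{-cd}$, we have $\|z\|\le2\sqrt d$, and $\mathsf{Probe}(y,S)$ returns the unique member $E$ of $\{L_m\cap S:m\in[M]\}$ that maximizes $\|P_Ey'\|$.*

**Proof.** There are at most $2^d$ aligned subspaces. For distinct aligned $E,E'\subseteq S$, pick an element of $\mathcal B$ lying in exactly one of them, and condition on all other $\mathcal B$-coordinates of $z$. The difference $\|P_Ey'\|^2-\|P_{E'}y'\|^2$ then has the form $\pm(a+d^{-3}z_1)^2+a'$. Its absolute value is at most $t$ with probability at most $2d^3\sqrt t$.

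Take $t=2^{-6d}$ and apply a union bound. With the claimed probability, all these differences exceed $t$ in absolute value, and $\|z\|\le2\sqrt d$.

On this event $\|y'\|\le3\sqrt d$. A perturbation of norm $\xi$ changes each squared projection norm by at most $7\xi\sqrt d<t/2$, so it preserves the maximizer $E$. Since $P_{L_m}=P_{L_m\cap S}$ on $S$, we obtain $\Pi(y'+\xi e)-\Pi(y')=\xi P_Ee$ for every unit $e\in S$. These vectors span $E$ as $e$ ranges over a basis of $S$. ∎

Suppose all probes in step 1 succeed. The recorded blocks are then orthogonal, aligned, and of dimension at most $k$. At termination every $L_m\cap S$ is zero, so $\mathcal M\perp S$. Each of the at most $k$ basis vectors used by $v_*$ therefore lies in a block. Theorem 2 follows from the next lemma with $b=k$.

**Lemma 3.** *Suppose we are given orthogonal blocks of dimension at most $b$, and $v_*$ lies in a sum of at most $k$ of them. Steps 2–5 achieve (2) with probability at least $1-C(e^{-k}+1/d)$ if $n\ge C\min\{k^2(b+\log d),d\}$. For the exhaustive variant, $n\ge C\min\{k(b+\log d),d\}$ suffices.*

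**Proof.** We first show that $\langle v_0,v_*\rangle^2\ge1/2$. If $n\ge Cd$, this follows from $\|W\|\le\lambda/4$. Otherwise, (3) and a union bound give, with probability at least $1-C/d$,

$$
\|W_E\|\le\Delta:=C\sqrt{(b+\log d)/n},\qquad \|W_F\|\le\sqrt k\,\Delta,
$$

for every block $E$ and every sum $F$ of at most $k$ blocks.

The statistic $\lambda_1(\hat\Sigma_E)$ is within $\Delta$ of $1+\lambda\|P_Ev_*\|^2$. If step 3 omits a block $E$ carrying signal, then it selects a block carrying none. Hence $\lambda\|P_Ev_*\|^2\le2\Delta$. Summing over omitted blocks gives $\|P_Uv_*\|^2\ge1-2k\Delta/\lambda\ge3/4$. Consequently,

$$
1+\lambda\langle v_0,v_*\rangle^2+\sqrt k\,\Delta\ \ge\ \lambda_1(\hat\Sigma_U)\ \ge\ 1+\tfrac34\lambda-\sqrt k\,\Delta .
$$

For the exhaustive variant, the last inequality follows directly by comparison with a sum of blocks containing $v_*$. In both cases $\sqrt k\,\Delta\le\lambda/8$, which proves the claim.

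Now write $y=(\hat\Sigma'-I)v_0=\alpha v_*+W'v_0$, where $W'=\hat\Sigma'-\Sigma$ and $|\alpha|\ge\lambda/2$. Since $\alpha v_*\in\mathcal M$, we have $\|\Pi(y)-y\|\le\|\alpha v_*-y\|$. Expanding the squares gives

$$
\|\Pi(y)-\alpha v_*\|^2\le2\langle\Pi(y)-\alpha v_*,W'v_0\rangle .
$$

Thus $\|\Pi(y)-\alpha v_*\|\le2\max_m\|W'_{F_m}\|$, where $F_m=L_m+\operatorname{span}(v_*,v_0)$.

The $F_m$ are independent of $W'$. Also $M\le\min\{(d+1)^k,2^d\}$, so (3) applies with $t=k+\log M$. A union bound shows that the maximum is at most $C\sqrt{(k+\log M)/n}$ with probability at least $1-2e^{-k}$. Normalization multiplies the error by at most $2/|\alpha|$. ∎

### A.4 Proofs of Theorem 4 and Corollary 1

We may assume that $d$ exceeds a large constant. Maintain an orthogonal decomposition of $\mathbb R^d$ into aligned blocks, starting from the single block $\mathbb R^d$. Repeat the following $d^4$ times.

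1. In each block $E$, independently draw a uniform vector of length $\sqrt{\dim E}$. Let $y$ be their sum, so that $\|y\|^2=d$.
2. Compute $L=\mathsf{Probe}(y,\mathbb R^d)$.
3. Replace each block $E$ by the nonzero subspaces among $E\cap L$ and $E\cap L^\perp$.

Say that $L_m$ *splits* $E$ if $0<\dim(L_m\cap E)<\dim E$. Put $T_m=\|P_{L_m}y\|^2-k$. Since $\dim L_m=k$, we have $\mathbb ET_m=0$. If $L_m$ splits no block, then $T_m=0$ identically.

Suppose $L_m$ splits a block of dimension $b$, meeting it in dimension $l$. That block contributes $b$ times a $\operatorname{Beta}(l/2,(b-l)/2)$ variable, with variance $2l(b-l)/(b+2)\ge1/2$. By independence, $\mathbb ET_m^2\ge1/2$. Because $|T_m|\le d$,

$$
\mathbb E(T_m)_+=\tfrac12\mathbb E|T_m|\ge\frac1{4d},\qquad\text{so}\qquad \Pr\Big\{T_m\ge\frac1{8d}\Big\}\ge\frac1{8d^2}.
$$

On the event of Lemma 2, passing from $y$ to $y'$ changes every squared projection norm by at most $8/d^2<1/(16d)$. Thus, when $T_m\ge1/(8d)$, the probe returns a subspace that splits a block.

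As long as some $L_m$ splits a block, each round therefore increases the number of blocks with probability at least $c/d^2$. There can be at most $d-1$ increases. Dividing the rounds into $d$ groups of $d^3$, we find that no splitting remains, except with probability at most $de^{-cd}+Cd^4e^{-cd}$.

Every $L_m$ is then a sum of blocks, and any orthonormal basis adapted to the blocks proves Theorem 4. Corollary 1 follows from Lemma 3 with $b=1$. ∎

### A.5 Proof of Theorem 3

Suppose an estimator $\mathsf{Est}$ has the stated guarantee. We construct a test contradicting Conjecture 1.

#### A.5.1 Parameters

Let $w=\lceil1/\varepsilon\rceil$. For a large integer $q$, set

$$
k=q^w,\qquad n=q^{3w-1},\qquad N=q^{60w^2},\qquad d=Nk,
$$

$$
g=\lfloor kq^{-1/8}\rfloor,\qquad \gamma=\lambda/g,\qquad r=q^{-1/16},\qquad \mu=1/\log q .
$$

Then $d=k^{60w+1}$, $g\ge\sqrt k$ and $n\ge k^{3-\varepsilon}$. The estimator ignores surplus samples.

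We stop $\mathsf{Est}$ if it exceeds its time bound, count its output as one more query, and pad with zero queries. It then makes exactly $Q=q^{O(1)}$ queries on every input and with every oracle. Fix a constant integer $D\ge32$ such that $4QgN\le q^{D-1}$ for all large $q$, and put

$$
p=16wD,\qquad \delta=q^{-w^2D},\qquad\text{so that}\qquad k^{-p}=\delta^{16}.
$$

Below, constants may depend on $\lambda,w,D$, and limits are taken as $q\to\infty$.

Call $(K,\beta)$ *admissible* if $K$ is an integer in $[q^{20w^2},N]$, $\beta>0$, and $\beta^2/\mu^2$ is an integer in $[q^{2w-5/8},q^{4w}]$. For admissible pairs,

$$
\frac{r^2\beta^2}{\gamma n}\ge c\mu^2q^{1/8}\to\infty,\qquad \frac{\gamma^2n}{k}\le Cq^{-3/4},\qquad \frac gK\le q^{-19w^2}. \tag{5}
$$

#### A.5.2 From hypergraphs to Gaussian blocks

**Lemma 4.** *Let $s=60w^2+4w-1$, $\eta=1/(64w)$ and $q=\lfloor V/s\rfloor$. A polynomial-time map sends the hypergraph of Conjecture 1 to an array $Y=(Y_1,\dots,Y_N)$ of $n\times k$ matrices with the following laws, up to $o(1)$ in total variation. Under $H_0$, all entries are independent standard Gaussians. Under $H_1$, the law is a mixture of laws of the form*

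$$
Y_i=\mathbf 1\{i\in J\}\,\beta\,xu^\top+Z_i,\qquad i\in[N], \tag{6}
$$

*where $x\in\mathbb R^n$ and $u\in\mathbb R^k$ are fixed unit vectors, $(|J|,\beta)$ is admissible, and the $Z_i$ are independent standard Gaussian matrices.*

**Proof.** Fix $s$ disjoint sets of $q$ vertices. The hyperedges with one vertex in each set form an array of bits indexed by $[q]^s$. Use the first $60w^2$ indices for the block, the next $3w-1$ for the row, and the last $w$ for the column.

Let $\varphi$ be the standard normal density. Independently replace each one by a draw from $\mathcal N(\mu,1)$, and each zero by a draw with density proportional to $(2\varphi(t)-\varphi(t-\mu))_+$. The latter can be sampled by rejection from $\varphi$, with acceptance probability at least $1/2$; we allow $q$ attempts.

The discarded negative part is supported on $t>(\log2)/\mu$ and has mass at most $e^{-c\log^2q}$. So a fair bit is mapped to within $e^{-c\log^2q}+2^{-q}$ of $\mathcal N(0,1)$. The total error over $q^s$ entries is $o(1)$.

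Under $H_1$, condition on the clique, and let $K_1,\dots,K_s$ be its intersection sizes with the $s$ sets. We obtain (6), where $x$ and $u$ are normalized indicator vectors, $|J|$ is the product of the first $60w^2$ sizes, and $\beta^2/\mu^2$ is the product of the other $4w-1$.

By Chebyshev's inequality, all $K_i\ge q^{1/2-1/(32w)}$ with probability $1-o(1)$. The pair is then admissible, because $1/2-1/(32w)\ge1/3$ and $(4w-1)(1/2-1/(32w))\ge2w-5/8$. ∎

#### A.5.3 The test statistic

Fix $j\in[N]$ and an admissible pair $(K,\beta)$. To *attenuate* an array $Y$ by $t\in[0,1]$ means to replace it by $tY+\sqrt{1-t^2}\,Z'$, with fresh standard Gaussian $Z'$.

**Algorithm 2** (One trial with retention probability $\theta$).

1. Attenuate $Y$ by $r$.
2. Independently for each $i\ne j$, retain $Y_i$ with probability $\theta$, and otherwise replace it by a fresh standard Gaussian matrix.
3. Let $\chi$ be the norm of a fresh $\mathcal N(0,I_n)$ vector. Attenuate $Y$ by $\min\{1,\chi\sqrt\gamma/(r\beta)\}$.
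4. Draw independent Haar matrices $O\in\mathrm O(n)$ and $R_1,\dots,R_N\in\mathrm O(k)$, and a uniform permutation $\pi$ of $[N]$. Form $X\in\mathbb R^{n\times d}$ by placing $OY_iR_i^\top$ in block $\pi(i)$.
5. Run $\mathsf{Est}$ on $X$ with oracle $\Pi_0$, and choose one of its $Q$ queries $y$ uniformly at random.
6. Output the tensor $(R_j^\top\bar y_{\pi(j)})^{\otimes2p}$, identifying each block with $\mathbb R^k$.

The output has norm at most one and polynomially many entries. Let $f_\theta(Y)$ be its mean over the randomness of the trial. Define

$$
\theta_*=\frac{g-1}{K-1},\qquad \theta_i=\frac i{K-1},\qquad c_i=\prod_{\substack{0\le l<D\\ l\ne i}}\frac{g-1-l}{i-l}\qquad(0\le i<D).
$$

The $c_i$ are Lagrange interpolation weights. They satisfy $|c_i|\le g^{D-1}$, and $\theta_*^t=\sum_ic_i\theta_i^t$ for integers $0\le t<D$. Our statistic is the interpolation error

$$
h(Y)=f_{\theta_*}(Y)-\sum_{i=0}^{D-1}c_if_{\theta_i}(Y).
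$$

Define $\tilde f_\theta$ and $\tilde h$ in the same way with step 1 omitted. Then

$$
h(Y)=\mathbb E_{Z'}\,\tilde h\big(rY+\sqrt{1-r^2}\,Z'\big),\qquad \|\tilde h\|\le1+\sum_i|c_i|\le Cq^{wD}\le C/\delta. \tag{7}
$$

#### A.5.4 The statistic is small under the null

**Lemma 5.** *If $Y$ is standard Gaussian, then $\mathbb E\|h(Y)\|^2\le C\delta^{38}$.*

**Proof.** By (7) and Jensen's inequality, it suffices to bound $\mathbb E\|\tilde h(Y)\|^2$. Condition on $Y_j$, and take the Efron–Stein decomposition of $\tilde f_1$ in the other blocks, entry by entry (O'Donnell, 2014, §8.3). It has orthogonal components $f^{(I)}$, indexed by $I\subseteq[N]\setminus\{j\}$, with $\sum_I\mathbb E\|f^{(I)}\|^2\le1$.

The component $f^{(I)}$ depends only on the blocks in $I$, and averages to zero if any of them is resampled. Hence $\tilde f_\theta=\sum_I\theta^{|I|}f^{(I)}$, and

$$
\tilde h=\sum_I\Big(\theta_*^{|I|}-\sum_ic_i\theta_i^{|I|}\Big)f^{(I)}.
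$$

The multiplier vanishes for $|I|<D$. For $|I|\ge D$, (5) bounds its absolute value by

$$
\theta_*^D+Dg^{D-1}\Big(\frac D{K-1}\Big)^D\le C(g/K)^D\le C\delta^{19}.
$$

Orthogonality completes the proof. ∎

#### A.5.5 The statistic is large under the alternative

Throughout this subsection, $Y$ has a fixed law (6), the index $j$ belongs to $J$, and the trial uses the true values $K=|J|$ and $\beta$.

**Lemma 6.** *For large $q$, we have $\mathbb E\langle h(Y),u^{\otimes2p}\rangle\ge\delta^{16}$.*

**Proof.** Write $\psi(\theta)=\mathbb E\langle f_\theta(Y),u^{\otimes2p}\rangle\ge0$.

*The law of a trial.* By (5), the truncation in step 3 takes effect with probability at most $e^{-n}$. Otherwise, a surviving active block $i$ becomes

$$
\sqrt\gamma\,(\chi Ox)(R_iu)^\top+\text{independent standard Gaussian noise}.
$$

Here $\chi Ox\sim\mathcal N(0,I_n)$, and the $R_iu$ are independent uniform unit vectors.

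Up to $e^{-n}$ in total variation, the trial therefore has the following description. There are $m=1+\operatorname{Bin}(K-1,\theta)$ active positions, chosen uniformly. They carry independent uniform unit vectors $u_i$. The rows of $X$ are independent Gaussians with covariance $I+\gamma(\sum_iu_i)(\sum_iu_i)^\top$. Given all this, the position $j_*=\pi(j)$ is uniform among the active ones. Up to an additive error $e^{-n}$,

$$
\psi(\theta)=\mathbb E\langle\bar y_{j_*},u_{j_*}\rangle^{2p}.
$$

*Many surviving blocks.* Let $\theta=\theta_*$. The binomial variable has integer mean $g-1$, which is therefore its mode. So $m=g$ with probability at least $1/K$.

Given $m=g$, the data come from a transversal instance with signal strength $\gamma g=\lambda$ and $M=N+1\le d$. With the true oracle, $\mathsf{Est}$ returns a vector with $\langle\hat v,v_*\rangle^2\ge k^{-1/2}\ge1/g$ with probability at least $1/2$. By (1), this vector has score at least one.

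The runs with $\Pi$ and $\Pi_0$ make the same queries up to and including the first one of score at least one. So the run with $\Pi_0$ also contains such a query with probability at least $1/2$. For that query, some active $i$ has $\langle\bar y_i,u_i\rangle^2\ge1/g$. The trial selects this query and has $j_*=i$ with probability at least $1/(Qg)$. Since $g^{-p}\ge k^{-p}q^{2wD}$ and $4QgK\le q^{D-1}$,

$$
\psi(\theta_*)\ge\frac{g^{-p}}{2QgK}-e^{-n}\ge k^{-p}q^{wD+1}. \tag{8}
$$

*Few surviving blocks.* Let $\theta=\theta_i$ with $i<D$. The binomial mean is now less than $D$, so $\Pr\{m>\sqrt q\}\le e^{-\sqrt q}$ for large $q$.

Condition on the active positions and on $j_*$, with $m\le\sqrt q$. Let $X_0$ consist of the $mk$ active columns. We have $\gamma m\le\lambda$ and $2mk\le n$. By (3) and (5), with probability at least $1-2e^{-k}$,

$$
\gamma\|X_0^\top X_0-nI\|\le\gamma^2nm+C\gamma\sqrt{nmk}\le Ckq^{-1/8}.
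$$

On this event we can choose the shift $t$ in (4) so that $0\preceq B\preceq(k/2)I$.

The inactive columns are independent noise, and the selected query depends only on $X$ and independent coins. Conditionally on these, Lemma 1 shows that $\langle\bar y_{j_*},u_{j_*}\rangle$ is sub-Gaussian with variance proxy $2/k$. Consequently,

$$
\psi(\theta_i)\le Ck^{-p}+2e^{-k}+e^{-\sqrt q}+e^{-n}\le Ck^{-p}. \tag{9}
$$

Combining (7), (8) and (9) gives, for large $q$,

$$
\psi(\theta_*)-\sum_ic_i\psi(\theta_i)\ge k^{-p}\big(q^{wD+1}-Cq^{wD}\big)\ge k^{-p}=\delta^{16}. \qquad ∎
$$

A large expectation could still come from a rare event. The attenuation in step 1 rules this out.

**Lemma 7.** *With probability $1-o(1)$, we have $\|h(Y)\|\ge2\delta^{17}$.*

**Proof.** Write $Y=\bar Y+Z$, where $\bar Y$ is the mean in (6). Define

$$
G(Z)=\langle h(\bar Y+Z),u^{\otimes2p}\rangle,\qquad G_0(Z)=\langle\tilde h(r\bar Y+Z),u^{\otimes2p}\rangle .
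$$

By (7), $G(Z)=\mathbb E_{Z'}G_0(rZ+\sqrt{1-r^2}Z')$ and $|G_0|\le C/\delta$. This averaging multiplies the Hermite component of degree $t$ by $r^t$. Since $r=q^{-1/16}$, there is a constant $\ell$ such that the projection $G_{\le\ell}$ onto polynomials of degree at most $\ell$ satisfies

$$
\|G-G_{\le\ell}\|_{L^2}\le Cr^\ell/\delta\le\delta^{16}q^{-2}.
$$

By Lemma 6, $\|G_{\le\ell}\|_{L^2}\ge\mathbb EG\ge\delta^{16}$.

The inequality of Carbery and Wright (2001) states that every nonzero polynomial $P$ of degree at most $\ell$ in independent standard Gaussians obeys

$$
\Pr\{|P|\le t\|P\|_{L^2}\}\le C\ell\,t^{1/\ell},
$$

with an absolute constant $C$. Taking $t=2/q$ shows that $|G_{\le\ell}|\ge2\delta^{16}/q$ with probability $1-o(1)$. By Chebyshev's inequality, $|G-G_{\le\ell}|\le\delta^{16}/q$ with probability at least $1-q^{-2}$. On both events,

$$
\|h(Y)\|\ge|G(Z)|\ge\delta^{16}/q\ge2\delta^{17}. \qquad ∎
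$$

#### A.5.6 Completing the reduction

Given a hypergraph, construct $Y$ by Lemma 4. For every $j\in[N]$ and every admissible $(K,\beta)$, estimate each of the $D+1$ tensors $f_\theta(Y)$ by averaging $\delta^{-40}$ independent trials. Form the corresponding estimate $\hat h$ of $h(Y)$. Declare $H_1$ if $\|\hat h\|\ge\delta^{17}$ for some triple $(j,K,\beta)$.

There are at most $N^2q^{4w}\le q^{124w^2}$ triples, so the test runs in polynomial time. Each trial has norm at most one, so (7) gives, for every $Y$,

$$
\mathbb E\big[\|\hat h-h(Y)\|^2\mid Y\big]\le C\delta^{-2}\delta^{40}=C\delta^{38}.
$$

Under the Gaussian null, Lemma 5 and Markov's inequality show that a given triple crosses the threshold with probability at most $C\delta^4\le Cq^{-128w^2}$. By a union bound and Lemma 4, the error under $H_0$ is $o(1)$.

Under any law (6), take the true pair $(K,\beta)$ and any $j\in J$. Lemma 7 gives $\|h(Y)\|\ge2\delta^{17}$ with probability $1-o(1)$, and $\|\hat h-h(Y)\|\le\delta^{17}$ with probability $1-O(\delta^4)$. These bounds are uniform over the laws (6), so the error under $H_1$ is also $o(1)$.

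This contradicts Conjecture 1 and proves Theorem 3. ∎
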